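\documentclass[11pt]{amsart}

\usepackage{amsmath, amssymb, amsthm}

\newcommand{\ruleset}[1]{\textsc{#1}}
\newcommand{\PSPACE}{\ensuremath{\mathrm{PSPACE}}}
\newcommand{\gDistance}[2]{\ruleset{Graph\-Distance}\ensuremath{(#1,#2)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{openProblem}{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title[Col and Snort are Hard on a Blank Map]{Col and Snort are Hard on a Blank Map,\\ Even at a Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a distance game, two players colour the vertices of a graph, avoiding a set $D$ of distances between different colours and a set $S$ of distances between equal colours. Burke, Heubach, Huggan and Huntemann proved that the game is \PSPACE-hard on partially coloured planar graphs when one of these sets is $\{1,\dots,r\}$ and the other is contained in $\{1,\dots,r-1\}$. We show that each of these games is already \PSPACE-complete on planar graphs with no coloured vertex at all. In particular, this holds for the classical map-colouring games \ruleset{Col} and \ruleset{Snort}, and for \ruleset{Col} it holds with maximum degree five.
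\end{abstract}

\maketitle

\section{Introduction}

We first recall the games under study and what is known about their complexity, and state our result. We then explain why an empty board calls for a different kind of reduction, and close the section with a plan of the paper.

\subsection{Distance Games}

The following family of games is due to Huntemann and Nowakowski. We use the notation of Burke, Heubach, Huggan and Huntemann \cite{BHHH}.

\begin{definition}
Let $D$ and $S$ be sets of positive integers. In \gDistance{D}{S}, Blue and Red alternately put a piece of their own colour on an empty vertex of a finite graph. The distance between pieces of different colours must never lie in $D$, and the distance between pieces of the same colour must never lie in $S$. A player with no legal move loses.
\end{definition}

The best-known examples are \ruleset{Col}, where $D=\varnothing$ and $S=\{1\}$, and \ruleset{Snort}, where $D=\{1\}$ and $S=\varnothing$. Both are traditionally played by colouring the regions of a map that starts out blank \cite{WW}, that is, on an uncoloured planar graph. The game with $D=\{1,\dots,r\}$ and $S=\varnothing$ is called \ruleset{EnSnort}$(r)$ in \cite{BHHH}.

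Throughout, Blue moves first, graphs need not be connected, and $\max(\varnothing)=0$.

\subsection{Computational Complexity of Starting Positions}

A game on $n$ vertices lasts at most $n$ moves, so for fixed finite $D$ and $S$ the winner can be found in polynomial space. Only hardness is at issue.

Schaefer \cite{Schaefer} proved that \ruleset{Snort} is \PSPACE-hard on general graphs. Fenner, Grier, Messner, Schaeffer and Thierauf \cite{FGMST} did the same for \ruleset{Col}, on graphs that are uncoloured but not required to be planar. Burke and Hearn \cite{BH} proved both games hard on planar graphs, and Burke and Tennenhouse \cite{BT} proved \ruleset{Col} hard on triangular grids. The results of \cite{BH} were extended in \cite{BHHH} to all planar distance games in which one set is $\{1,\dots,r\}$ and the other has a smaller maximum.

These planar reductions all produce positions with many pieces already on the board, and the players need have no reason to play towards such a position. Starting positions can behave quite differently. For example, symmetry settles \ruleset{Snort} on every empty rectangular grid \cite{Uiterwijk}. It is therefore natural to ask how many of the precoloured vertices in the planar result of \cite{BHHH} are needed. We show that none are.

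\begin{theorem}\label{thm:main}
Fix $r\ge1$. Let one of $D$ and $S$ be $\{1,\dots,r\}$ and let the other be any subset of $\{1,\dots,r-1\}$. Deciding whether the first player wins \gDistance{D}{S} on an uncoloured planar graph is \PSPACE-complete. For \ruleset{Col}, this remains true when the maximum degree is at most five.
\end{theorem}

To our knowledge, hardness on uncoloured planar graphs was not previously known for any of these games, including \ruleset{Col} and \ruleset{Snort}.

\subsection{Reduction Strategy}

The reductions of \cite{BHHH} use coloured pieces to make every added vertex unplayable. On an empty board every vertex is playable, and both players have the same options. We must therefore give the intended winner an answer to every possible move. We do this by counting: a player who can be sure of placing more pieces than the opponent can ever place will win, and for Red equality is enough.

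In \ruleset{Col}, the first player to enter a small clique can take its one harmless vertex and leave a constraint to the opponent. The players thus build the hard instance themselves. In \ruleset{Snort}, we use weights to control the order of play, and arrange that the two totals tie exactly when a given formula is true.

Several ingredients have precedents. Cliques in which a player must move, and decreasing incentives that fix the order of play, are used in \cite{BH}. Our simulation of \ruleset{Geography} by threats follows the plan of Koepke \cite{Koepke} and Galliot \cite{Galliot}, with different gadgets. Tennenhouse and Yoshiwatari \cite{TY} turn a connection game into a one-move advantage in planar \ruleset{Partizan Arc Kayles}, where the edges come with colours. Stretching edges to length $r$ is taken from \cite{BHHH}.

We rely on two hardness results.
\begin{itemize}
\item In \ruleset{Geography}, two players alternately move a token along an arc of a digraph to an unvisited vertex, from a given start, and a player who cannot move loses. This game is \PSPACE-complete on planar bipartite digraphs of maximum total degree three \cite{LS}.
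\item Deciding the truth of a prenex quantified CNF formula is \PSPACE-complete when each clause has at most three literals and the variable--clause incidence graph is planar \cite{Lichtenstein}. We call such a formula \emph{planar}.
\end{itemize}

\subsection{Outline}

Section~\ref{sec:col} treats \ruleset{Col}, and Section~\ref{sec:S} extends the result to $S=\{1,\dots,r\}$. Section~\ref{sec:draft} constructs an auxiliary game, which is used in Section~\ref{sec:D} for $D=\{1,\dots,r\}$, including \ruleset{Snort}. Propositions~\ref{prop:col}, \ref{prop:S} and~\ref{prop:D} together prove Theorem~\ref{thm:main}. We end with some open problems.

\section{$D=\varnothing$ and $S=\{1\}$}\label{sec:col}

We pass from \ruleset{Geography} to \ruleset{Col} through a connection game.

\begin{definition}
A \emph{network} is a digraph with a \emph{source} $s$ of in-degree zero, a set of other nodes of out-degree zero called \emph{targets}, and a set of unordered pairs of non-target nodes called \emph{ties}. Maker owns $s$. Breaker and Maker then alternately claim unclaimed nodes, Breaker first. A node is \emph{reached} if it lies on a directed path from $s$ all of whose nodes are Maker's. Maker wins if a target is reached or both nodes of a tie are reached. Otherwise Breaker wins.
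\end{definition}

Extra nodes never hurt a player, so a winning strategy can also be used against an opponent who sometimes passes.

Given a network $H$, we define a graph $C(H)$. Each node $v$ becomes a clique $\{f_v,i_v,o_v\}$, called its \emph{cell}, except that we omit $i_s$, and omit $o_v$ when $v$ is a target. Each arc $u\to v$ becomes an edge $o_ui_v$, and each tie $\{u,v\}$ becomes an edge $o_uo_v$.

\begin{lemma}\label{lem:network}
Blue wins \ruleset{Col} on the uncoloured graph $C(H)$ if and only if Maker wins on $H$.
\end{lemma}

\begin{proof}
Let $\ell$ be the number of cells. Each player can place at most one piece per cell. A player who holds $f_s$ and uses only $f$- and $i$-vertices can always go on to place $\ell$ pieces. Indeed, the opponent occupies at most one of $f_v$ and $i_v$, and no edge joins two such vertices from different cells. We read the first piece in a cell as a claim of its node, and any other move as a pass.

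Suppose Maker wins. Blue opens at $f_s$ and follows Maker's strategy, claiming $v$ by playing $f_v$, and then goes on to place $\ell$ pieces. Assume that Red also places $\ell$ pieces. Then Red holds $o_s$. If Red holds $o_u$ and $u\to v$ is an arc to a node of Maker, then the red piece in the cell of $v$ is on neither $f_v$ nor $i_v$. So $v$ is not a target and Red holds $o_v$. By induction, no target is reached and Red holds $o_v$ for every reached $v$. Hence no two reached nodes are tied, contradicting Maker's win. Thus Blue wins.

Suppose Breaker wins. If Blue opens outside the cell of $s$, then Red takes $f_s$, places $\ell$ pieces and wins. Otherwise Red follows Breaker's strategy, claiming $v$ by playing $f_v$, until no cell is empty. Each cell without a red piece now belongs to Maker, and Blue cannot play there again. In such a cell Red plays $f_v$ if it is empty. If it is not, Red plays $o_v$ when $v$ is reached and $i_v$ when it is not.

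These vertices exist, because $s$ is reached and no target is. No two of them are adjacent, because no two reached nodes are tied and no arc leads from a reached node to an unreached node of Maker. So Red places $\ell$ pieces and wins.
\end{proof}

\begin{proposition}\label{prop:col}
\ruleset{Col} is \PSPACE-hard on uncoloured planar graphs of maximum degree at most five.
\end{proposition}

\begin{proof}
Take a planar bipartite \ruleset{Geography} instance of maximum degree three, with start $v_0$. Delete the arcs into $v_0$ and the vertices not reachable from it. If $v_0$ has three out-neighbours, add a new path $v_0\to u\to u'$ and let two of the three old arcs leave $u'$ instead. Split each vertex of out-degree zero into one copy per incoming arc. These changes preserve the winner, planarity and bipartiteness. Regarding $v_0$ as having one incoming arc, every vertex now has (in-degree, out-degree) equal to $(1,0)$, $(1,1)$, $(1,2)$ or $(2,1)$.

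Identify Maker with the first player, and say that a vertex belongs to the player who would move from it. We may allow a move to a visited vertex and declare that it loses. The owner of a vertex then wins if it is entered a second time.

\emph{The network.} A node is \emph{armed} if it has an arc to a target of its own. Each vertex is replaced by a gadget with one \emph{entry} per incoming arc and one \emph{exit} per outgoing arc.
\begin{itemize}
\item Type $(1,0)$: a single entry, which is a target exactly when the vertex is Breaker's.
\item Type $(1,1)$: a single armed node, which is both entry and exit.
\item Type $(1,2)$: an entry $x$ with arcs to two exits $a$ and $b$, which are tied. If the vertex is Maker's, only $x$ is armed. If it is Breaker's, only $a$ and $b$ are armed.
\item Type $(2,1)$: two armed entries, each with an arc to an armed exit $z$. The entries are tied exactly when the vertex is Maker's.
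\end{itemize}
Each original arc joins the corresponding exit to the corresponding entry. Finally, an armed source $s$ has an arc to the entry of $v_0$. Call this network $H$.

Every node has at most two incoming arcs, and at most three outgoing arcs and ties in total. So $C(H)$ has maximum degree at most five. To see that it is planar, ignore the target cells and the vertices $f_v$, which are pendant or can be drawn beside an edge $i_vo_v$. A gadget of type $(1,2)$ becomes the cycle $o_xi_ao_ao_bi_b$ with three outside connections. A gadget of type $(2,1)$ becomes a triangle or a path, again with three outside connections. Either can replace a vertex of degree three in a plane graph, and everything else only subdivides edges or adds pendant paths.

\emph{Regular play.} Breaker begins by claiming the target of $s$. Whenever the token arrives along an arc, Maker claims the corresponding entry. Whenever Maker claims an armed node, Breaker claims its target. In addition:
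\begin{itemize}
\item at Maker's vertex of type $(1,2)$, Maker next claims one exit and Breaker the other;
\item at Breaker's vertex of type $(1,2)$, Breaker answers the entry by claiming one exit, and Maker claims the other;
\item on the first visit to a vertex of type $(2,1)$, Maker next claims $z$.
\end{itemize}
The token leaves through Maker's exit, with Maker to move. Thus the owner of each vertex chooses the next arc.

Regular play ends at a vertex of type $(1,0)$ or on a second visit. If Maker has won the \ruleset{Geography} game, the last entry is a target or completes a tie. If Breaker has won, then at the end Maker has not won on $H$ and no reached node has an unclaimed out-neighbour, so Breaker wins on $H$. It remains to show that the first player to depart from regular play loses.

\emph{Breaker departs.} If Breaker ignores the target of an armed node, or the second exit of Maker's vertex of type $(1,2)$, then Maker wins at once. Suppose that at Breaker's vertex of type $(1,2)$, Breaker claims neither exit. One exit still has an unclaimed target. Maker claims that exit, and next claims either its target or the other exit.

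\emph{Maker departs.} With one exception, the node prescribed for Maker is the only unclaimed out-neighbour of a reached node. If Maker plays elsewhere, Breaker claims it, and nothing more is ever reached. The exception is Maker's choice between exits $a$ and $b$. Let $a^+$ and $b^+$ be the entries that follow them; these are distinct and unclaimed. Suppose Maker claims neither exit. By symmetry we may assume that the claimed node is not $b^+$. Breaker claims $a$, and from then on answers $b$ with $b^+$ and $b^+$ with $b$. The only further node that can be reached is $b$, so Breaker wins.

Hence Maker wins on $H$ exactly when the first player wins the \ruleset{Geography} instance, and Lemma~\ref{lem:network} completes the proof.
\end{proof}

The size of $C(H)$ is linear in that of the \ruleset{Geography} instance.

\section{$S=\{1,2,\dots,r\}$ and $\max(D)<r$}\label{sec:S}

We now stretch the edges of a \ruleset{Col} board to length $r$. We cannot forbid the new vertices, but we can ensure that a move on one of them either has a local answer or gives the other player many spare moves.

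\begin{proposition}\label{prop:S}
For $r\ge2$ and $D\subseteq\{1,\dots,r-1\}$, the game \gDistance{D}{\{1,\dots,r\}} is \PSPACE-hard on uncoloured planar graphs.
\end{proposition}

\begin{proof}
Let $G=(V,E)$ be a planar graph with $n$ vertices, and put $h=\lceil r/2\rceil$. Replace each edge $xy$ by a new vertex $c$, its \emph{hub}, joined to $x$ and to $y$ by paths of length $h$. If $r$ is odd, also join the two neighbours of $c$ by an edge. Vertices adjacent in $G$ are now at distance $r$, and other pairs from $V$ are at distance at least $2r$.

For $0\le j<h$, a \emph{lollipop of type $j$} consists of a path of length $h$ from $c$ to a vertex called the \emph{neck}, and a cycle of length $2(r-j-h)+1$ through the neck, called the \emph{head}. A cycle of length one means the neck alone. Attach $n+2$ pairs of lollipops of each type to each hub. The resulting graph $G'$ is planar.

The \emph{depth} of a new vertex is its distance from its hub, so a head of type $j$ has greatest depth $r-j$. A vertex of depth less than $h$ is \emph{shallow}. A vertex is \emph{special} if it is shallow, or if it is a neck and $r$ is even. The construction gives two facts.
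\begin{itemize}
\item[(L1)] Each player can hold at most one vertex of each head and at most one special vertex at each hub, since these sets have diameter at most $r$.
\item[(L2)] Let $z$ lie in a head at $c$, and let $z'$ be neither in that head nor a shallow vertex at $c$. Then $d(z,z')\ge \operatorname{depth}(z)+h\ge r$. If $z$ is not special, then $d(z,z')>r$.
\end{itemize}

Let $P$ be the winner of \ruleset{Col} on $G$ and $O$ the opponent. We give a winning strategy for $P$ on $G'$ that never uses a special vertex.

\emph{Moves in $V$.} As long as $O$ has no shallow piece, $P$ answers moves in $V$ by the winning \ruleset{Col} strategy, and opens with that strategy if $P$ is Blue. The moves of $O$ in $V$ are legal in \ruleset{Col}, and by (L2) the moves of $P$ are legal in $G'$.

\emph{Moves in heads.} By (L1), $O$ plays at most twice in a pair of heads. Suppose the first move is at $a$. Then $P$ answers at a vertex $a'$ of the other head: the copy of $a$ if $a$ is not special, and any vertex but the neck if it is. A second move $b$ lies in the head of $a'$, and $d(a',b)\notin D$. Then $P$ answers in the head of $a$, at a non-special vertex at distance $d(a',b)$ from $a$. If neither $a$ nor $b$ is special, $P$ uses the copy of $b$. Otherwise $r$ is even and the head is an odd cycle of length at least three. It has two vertices at the required distance, and one of them is not the neck.

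By (L2), only a shallow piece $u$ of $O$ at this hub could make such an answer illegal. If $u$ exists, then $O$ has no special neck here by (L1), so the answer to a move $z$ is its copy $z'$. Unless $u$ lies on one of these two lollipops and is not the hub,
\[
d(u,z')=\operatorname{depth}(u)+\operatorname{depth}(z)\ge d(u,z)>r,
\]
where the last inequality holds because $O$ owns both $u$ and $z$. So each shallow piece leaves at most two moves in heads without an answer.

\emph{Shallow moves.} Suppose $O$ plays a shallow vertex $u$ of depth $j$. Every head of type $j$ at this hub lies within distance $r$ of $u$. Hence $O$ has never played in these heads and never will, and $P$ has not played there either. All but at most one of them contain a vertex of depth $r-j$ at distance exactly $r$ from $u$. Choose one such vertex in each. These vertices are not special, and $r\notin D$, so by (L1) and (L2) they all remain legal for $P$. This gives $P$ at least $2n+3$ spare moves for each shallow move of $O$.

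From the first shallow move on, $P$ uses spare moves to answer shallow moves, moves in $V$, and the moves in heads left unanswered above. This takes at most three per shallow move and at most $n$ more in total. So $P$ always has an answer and wins. The result follows from Proposition~\ref{prop:col}.
\end{proof}

This reduction adds $\mathrm{O}(nr^2)$ vertices for each edge of $G$.

\section{Construction of the draft}\label{sec:draft}

When $D=\{1,\dots,r\}$, a piece keeps the opponent out of a whole ball of radius $r$. We will make the players share out valuable balls in a prescribed order. The following game describes that stage.

\begin{definition}
A \emph{draft} consists of a set of \emph{keys}, a family of four-element sets of keys called \emph{quads}, and a partition of the keys into \emph{classes} $K_1,\dots,K_q$ of even size. The classes are shared out in order. Within each class Blue and Red alternately colour a key, Blue first.

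The draft is \emph{Blue-won} if Blue can ensure that some quad is all blue and no quad is all red.

It is \emph{Red-won} if there is a rule that, given the colouring of $K_1,\dots,K_{i-1}$, partitions $K_i$ into pairs, in such a way that every quad receives both colours whenever every prescribed pair does.
\end{definition}

The \emph{degree} of a key is the number of quads containing it.

\begin{lemma}\label{lem:draft}
From a planar quantified formula we can construct in polynomial time a draft that is Red-won if the formula is true and Blue-won if it is false. Moreover:
\begin{itemize}
\item[(D1)] the number of quads is even, all degrees are at most three, and keys in the same class have the same degree;
\item[(D2)] the key--quad incidence graph is planar, and every quad is incident with a bridge of this graph.
\end{itemize}
\end{lemma}

\begin{proof}
We first normalize the formula in the usual way. We may assume that no variable is repeated within a clause. If $x$ occurs $t\ge3$ times, replace its occurrences, in their cyclic order in the plane, by $x_1=x,x_2,\dots,x_t$. Add the clauses $\neg x_i\vee x_{i+1}$, with indices modulo $t$, and quantify the new variables existentially at the end of the prefix. Then fill each short clause with new variables, quantified universally after all the others. Truth and planarity are preserved. Now each clause has three distinct variables, each variable occurs at most three times, and each literal occurs at most twice.

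Each variable $x$ gets keys $a_x,b_x,c_x,d_x$. If $x$ is existential, they form one class. If $x$ is universal, they form the class $\{a_x,d_x\}$ followed by the class $\{b_x,c_x\}$. These classes come in the order of the prefix. Put
\[
\pi(x)=\{a_x,b_x\},\qquad \pi(\neg x)=\{a_x,c_x\}.
\]
After them, each clause $\ell_1\vee\ell_2\vee\ell_3$ gets its own class $\{u_1,u_2,u_3,w_1,w_2,w_3,z,z'\}$ and the four quads
\[
\pi(\ell_i)\cup\{u_i,w_i\}\quad(i=1,2,3),\qquad \{u_1,u_2,u_3,z\}.
\]

Suppose the formula is true. For an existential variable, Red chooses the true literal $\ell$ by a winning strategy for the formula, and prescribes $\pi(\ell)$ and the remaining two keys as the pairs. For a universal variable the two classes are the pairs. Exactly one of $\pi(x)$ and $\pi(\neg x)$ then receives both colours, and Red regards that literal as true. Every clause has a true literal, say $\ell_1$, and Red prescribes
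\[
\{u_1,z\},\quad \{w_1,z'\},\quad \{u_2,w_2\},\quad \{u_3,w_3\}.
\]
Every quad then receives both colours.

Suppose the formula is false. For each variable Blue takes $a_x$ and then one of $b_x,c_x$, and regards as false the literal $\ell$ for which $\pi(\ell)$ is blue. For a universal variable Blue has a free choice, and so can falsify some clause. In every clause class Blue starts with $u_1$, so no quad is all red. In a falsified clause, $u_1$ threatens to complete a quad, and Red must answer $w_1$. Next $u_2$ forces $w_2$. Finally $u_3$ threatens both $w_3$ and $z$, and Blue completes a quad.

For planarity, put $a_x$ in the place of $x$ and $\{u_1,u_2,u_3,z\}$ in the place of its clause. The other quads and the keys $u_i$ subdivide the edges of the formula's incidence graph. For each $x$, at most one of $b_x,c_x$ has degree two. Its two quads are consecutive around $a_x$, which has degree at most three, so it can be drawn beside $a_x$. All remaining keys have degree at most one. In particular, the edges to $w_i$ and $z$ are bridges.

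It remains to obtain (D1). Raise the degree of every key to three by adding quads, each consisting of that key and three new keys. If there were $n_0$ keys and $m_0$ quads, this adds $3n_0-4m_0$ quads, an even number. In each added quad let two of the new keys form a class, and group the leftover new keys into classes of size two. If the total number of quads is odd, add one more, made of two new classes of size two. Put all the new classes last. Every added quad contains a class of size two, so it always receives both colours. Property (D2) is preserved.
\end{proof}

\section{$D=\{1,2,\dots,r\}$ and $\max(S)<r$}\label{sec:D}

Fix $r\ge1$ and $S\subseteq\{1,\dots,r-1\}$. Call a set of vertices \emph{admissible} if no two of them are at a distance in $S$. Let $k$ be the least positive integer with $2k\notin S$. Then $2k\le r+1$.

For $k\le t\le r$, a \emph{broom of height $t$ and size $N$} at a vertex $p$ consists of a path of length $t-k$ from $p$, followed by $N$ paths of length $k$ from its far end. These $N$ paths are the \emph{bristles}, and their ends are the \emph{tips}. We do not count $p$ as part of the broom. Brooms have two useful properties.
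\begin{itemize}
\item[(B1)] The tips form an admissible set. Any admissible set contains at most $t-1$ other vertices of the broom, one at each distance from $p$, because $2,4,\dots,2k-2\in S$.
\item[(B2)] Once a player holds a tip, each move of the opponent blocks at most one other tip, and none if $2k\le r$. Indeed, a vertex within distance $r$ of another tip is also within distance $r$ of the occupied one, unless it lies on that other tip's bristle and $2k>r$.
\end{itemize}

Take a draft from Lemma~\ref{lem:draft}, with $n$ keys and $m$ quads. For each key $v$, create a \emph{centre} $p_v$ with three \emph{main brooms} of height $r$ and size $N_v$, to be specified below. For each quad $e$, create a clique on four \emph{corners} $y_{e,v}$, $v\in e$. Join $p_v$ to $y_{e,v}$ by a path of length $r$; this path without $p_v$ is called a \emph{link}. Let $B_v$ be the ball of radius $r$ about $p_v$ in the finished board. The \emph{depth} of a vertex of $B_v$ is its distance from $p_v$. The rest of the construction depends on $k$.

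\smallskip
\noindent\textbf{Case A: $2k\le r$.} Attach to every corner a broom of height $r-1$ and size $L=4rm+1$. Let $T$ be a maximal subset of $\{k,\dots,r\}\setminus S$ in which no two distinct elements have their sum in $S$. Call $t\in T$ \emph{clean} if $2t\notin S$; in particular, $r$ is clean. At every centre attach
\begin{itemize}
\item a \emph{padding broom} of height $t$ and size $9r^2$ for each $t\in T$, and a second one for each clean $t$;
\item $k-1$ \emph{spare paths} of length $k-1$.
\end{itemize}

\noindent\textbf{Case B: $2k=r+1$.} For each link, attach a path of length $k$, its \emph{tail}, at depth $k-1$ on that link (at the centre if $k=1$). \ruleset{Snort} falls under this case.

\smallskip
Let $Z$ be $3rn$ plus the number of vertices outside the main brooms. By (B1), a player never has more than $Z$ pieces apart from main tips. Put $M=2Z+2$, and $N_v=(q+1-i)M$ for $v\in K_i$.

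The board has polynomial size, and it is planar. To see this, delete one bridge at each quad in the incidence graph. Each quad then has degree three and can be replaced by a triangle with the fourth corner inside. Restoring bridges, subdividing edges and attaching trees all preserve planarity.

The \emph{core} $C_v$ consists of $p_v$ with its brooms and spare paths. The \emph{region} $R_e$ consists of four \emph{arms}, each a link of $e$ with its broom or tail. Cores and regions partition the board, and the balls $B_v$ are pairwise disjoint. We also use the following.
\begin{itemize}
\item[(G1)] The only vertex outside $R_e$ within distance $r$ of $y_{e,v}$ is $p_v$.
\item[(G2)] Once all centres are coloured, a move in one core or region takes no move away from the opponent in another. A path of length at most $r$ between the two contains a centre. That centre has the mover's colour, so it already blocks the far end of the path.
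\end{itemize}

Let $P$ be Red if the formula is true and Blue if it is false, and let $O$ be the opponent. We show that $P$ wins. The first step is to force the draft to be played.

\begin{lemma}\label{lem:opening}
From the empty board, $P$ can either win or reach a position, with $P$ to move, in which:
\begin{enumerate}
\item all centres are coloured, half of each class in each colour;
\item if $P$ is Red, every quad has keys of both colours, and if $P$ is Blue, some quad is all blue and none is all red;
\item there is no other piece, except possibly one blue piece when $P$ is Red.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that $v$ is taken by the first player to move in $B_v$. While some ball is empty, $P$ plays the centre of an empty ball whose key is in the earliest possible class. The choice within the class is made below. This shuts $O$ out of $B_v$ and secures its $3N_v$ main tips for $P$.

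Write $|K_1\cup\dots\cup K_i|=2n_i$, with $n_0=0$. At most $2j-1$ keys are taken before the $j$th move of $P$, so the first $n_i$ moves of $P$ take keys of $K_1\cup\dots\cup K_i$. For any set $X$ of keys,
\[
\sum_{v\in X}N_v=M\sum_{i=1}^q|X\cap(K_1\cup\dots\cup K_i)|.
\]
If $P$ takes more than $n_i$ of these keys for some $i$, then $P$ has secured at least $6M>Z$ more main tips than $O$ can get, and wins. So assume that every class is split evenly.

At the first turn of $P$ with no empty ball, $P$ has made $n/2$ moves. The opponent has made $n/2$ moves that took keys, and one more move if $O$ is Blue. Thus no ball holds more than two pieces. If some centre $p_v$ is uncoloured, one of its three main brooms is empty, and the tips of that broom are farther than $r$ from every piece. By (B2), $P$ collects at least $N_v/2>Z$ of them and wins. Otherwise (1) and (3) hold.

It remains to choose the keys so that an even split implies (2). Under an even split, all earlier classes are exhausted when $P$ makes move $n_{i-1}+1$, and $O$ has spent $n_{i-1}$ moves on them. If $P$ is Blue, this says that every move of Red takes a key of the current class. The play is then a play of the draft, and Blue follows the winning strategy.

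If $P$ is Red, then Blue holds at most one key of $K_i$ at that moment. Red uses the prescribed pairs, taking the partner of a blue key when that partner is free, and any free key of $K_i$ otherwise. Blue never gets both keys of a pair. Since the split is even, every pair receives both colours.
\end{proof}

Two pieces of one colour in different regions may still conflict through a shared centre. The padding brooms, spare paths and tails ensure that this has no effect on the totals.

\begin{lemma}\label{lem:quota}
There are integers $\kappa_v$, depending only on the class of $v$, and $g(0),\dots,g(4)$ with the following property. Suppose that all centres are coloured and the quads are divided between the players. Define a player's \emph{quota} as
\[
\sum_{\text{own keys }v}\kappa_v+\sum_{\text{own quads }e}g(\text{number of own keys in }e).
\]
Suppose that the pieces of $P$ are exactly the centres of $P$'s keys and one corner of each of $P$'s quads. In Case A, suppose also that $O$ holds a corner of each of $O$'s quads. Then $P$ can be sure of reaching $P$'s quota of pieces, and $O$ can never exceed $O$'s quota.

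In Case A, $\kappa_v$ is the largest size of an admissible subset of $C_v$ containing $p_v$. In Case B, $g(\beta)=\min(\beta,1)$ if $1\in S$, and $g(\beta)=\beta$ otherwise.
\end{lemma}

\begin{proof}
\emph{Case A.} A corner is within distance $r$ of its whole region. Each player is therefore confined to their own cores and regions, excluding the links of opposing keys. By (G2) the opponent cannot interfere there. Fix a player and one occupied corner in each of that player's quads. Let $I$ be a largest admissible subset of the player's territory that contains these corners and the player's centres. We must show that $|I|$ is the quota.

We claim the following for every centre $p_v\in I$.
\begin{itemize}
\item[($*$)] If $x\in I\cap B_v$ has depth $j$, and some padding broom of height $t$ at $p_v$ does not contain $x$, then $j+t\notin S$.
\end{itemize}
Otherwise $I$ contains no tip of that broom. Delete from $I\cap B_v$ everything except $p_v$, corners and tips. By (B1) this removes at most $(2r+3)(r-1)+(k-1)^2+3(r-1)<9r^2$ vertices. Now add all tips of all brooms at $p_v$. The result is admissible by the choice of $T$, and it is larger than $I$. This proves ($*$).

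A vertex of $I$ at depth $j$ on a link thus satisfies $j\notin S$ and $j+t\notin S$ for all $t\in T$. If $j\ge k$, then $j\in T$ by maximality, and so $j$ is clean.

At each of the depths $1,\dots,k-1$, the set $I\cap B_v$ has at most one vertex, since $2,\dots,2k-2\in S$. So each link containing such vertices can be assigned its own empty spare path. Move these vertices to the same depths on that path. Their distances to the vertices left on the link become $j+t$ with $t$ clean, which is allowed by ($*$). Their other distances within $B_v$ are unchanged, and they are farther than $r$ from everything outside $B_v$. We may therefore assume that $I$ uses only clean depths on links.

Define $\kappa_v$ as in the statement and put $g(0)=0$. For $\beta\ge1$, choose $\beta$ links of a region and the corner of one of them. Let $g(\beta)$ be the largest size of an admissible set that contains this corner and lies in the four brooms and at clean depths of the chosen links. By symmetry the choices do not matter. We have shown that $|I|$ is at most the quota.

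Conversely, take the union of optimal sets for the player's cores and regions. Two of its vertices from different parts can be closer than $r$ only if they lie in one ball, with one of them at a clean depth $t$ on a link. If the other is on a link too, their distance is a sum of two clean depths and is not in $S$. If the other is in the core, it lies outside one of the two padding brooms of height $t$. The proof of ($*$) applies equally to an optimal core set, so again the distance is not in $S$. The union is admissible, and $|I|$ equals the quota.

\emph{Case B.} Here $r$ is odd and $S$ contains every positive even number below $r$. The pieces in $B_v$ other than $p_v$ therefore have odd depth. Let $X$ consist of a link without its corner, together with its tail. Two vertices of $X$ of odd depth are at an even distance below $r$, so $X$ holds at most one piece. The end of the tail is at distance at least $r$ from everything outside $X$, and more than $r$ from everything outside $B_v$. The owner of $v$ can thus always use it as that one piece.

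Let $\kappa_v$ be the degree of $v$ plus the largest size of an admissible subset of $C_v$ containing $p_v$. By (D1) this depends only on the class. It accounts for all pieces other than corners. The opponent $O$ gets no corner in a quad of $P$, and gets at most $g(\beta)$ corners in a quad with $\beta$ of $O$'s keys. This proves the upper bound.

For the lower bound, $P$ plays optimal core sets, the ends of the tails and, if $1\notin S$, the remaining corners of $P$'s keys in $P$'s quads. These vertices form an admissible set with the pieces already placed. The opponent cannot block such a corner, because a piece of $O$ within distance $r$ of it would be equally close to the corner $P$ already holds.
\end{proof}

\begin{proposition}\label{prop:D}
For $r\ge1$ and $S\subseteq\{1,\dots,r-1\}$, the game \gDistance{\{1,\dots,r\}}{S} is \PSPACE-hard on uncoloured planar graphs.
\end{proposition}

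\begin{proof}
We show that $P$ wins from a position as in Lemma~\ref{lem:opening}. Let $\beta_e$ be the number of blue keys of the quad $e$. Every class is split evenly, so the two players have the same sum of $\kappa_v$, and $\sum_e\beta_e=2m$ by (D1).

Group the quads into \emph{couples} as follows. If $P$ is Red, every $\beta_e$ is $1$, $2$ or $3$. The values $1$ and $3$ occur equally often, and $m$ is even, so we can form couples $\{e,e'\}$ with $\beta_e+\beta_{e'}=4$. If $P$ is Blue, form couples arbitrarily and fix an all-blue quad $e_0$.

Treat the extra piece of Lemma~\ref{lem:opening}(3), if there is one, as having just been played. On each turn $P$ uses the first of the following rules that applies, until none does.
\begin{enumerate}
\item If $O$ has just played in a region of a couple whose regions hold no piece of $P$, take a corner in the other region.
\item (Case A only.) If $O$ has just placed a second piece in a region that has no piece of $P$ and no occupied corner, take a tip in an empty arm of that region.
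\item If both regions of some couple are empty, take a corner in one of them.
\item (Case A only.) If some region has no piece of $P$ and no occupied corner, take a tip in an empty arm of that region.
\end{enumerate}
If $P$ is Blue, the first move uses Rule 3 on the quad coupled with $e_0$.

These moves are legal. Corners are taken only in empty regions, and $P$ has a key in every quad, so (G1) applies. Each move of $O$ triggers at most one of Rules 1 and 2. Hence a region in which a tip is to be taken holds at most two pieces, neither on a corner. It has an empty arm, and the tips of that arm are at distance at least $r+1$ from every piece.

When no rule applies, $P$ holds a corner in exactly one quad of each couple. Assign these $m/2$ quads to $P$ and the others to $O$. In Case A, each region of $O$ contains either a corner of $O$ or a tip of $P$.

\emph{Suppose that $P$ has taken a tip}, so that we are in Case A. Let $\gamma=3$ if $r-1\in S$, and $\gamma=4$ otherwise. A corner is at distance $r-1$ from the tips of its own broom and at distance $r$ from those of the other three. So $P$ can play optimal core sets and $\gamma L$ tips in each of $P$'s regions. By (B2), $P$ also gets all $L$ tips of one more broom.

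In each region of $O$, either $O$ holds a corner or $P$ controls a broom. In both cases $O$ gets at most $\gamma L$ tips there, and at most $8r$ other pieces by (B1). Also, $O$ gets at most $\kappa_v$ pieces in each of $O$'s cores and none elsewhere. Thus $P$ is ahead by at least $L-8r(m/2)=1$, and wins.

\emph{Suppose that $P$ is Red and has taken no tip.} Then Lemma~\ref{lem:quota} applies. If Blue has the quad $e$ of a couple $\{e,e'\}$, then this couple contributes $g(\beta_e)$ to Blue's quota and $g(4-\beta_{e'})=g(\beta_e)$ to Red's. The quotas are equal, so Red wins.

\emph{Suppose that $P$ is Blue and has taken no tip.} Red can never hold a corner of $e_0$, so we are in Case B. The region $R_{e_0}$ lies inside blue balls and is still empty. Blue takes a corner there, and we reassign $e_0$ to Blue. Now apply Lemma~\ref{lem:quota}, with $m/2+1$ quads for Blue and $m/2-1$ for Red. If $g(\beta)=\min(\beta,1)$, Blue's quota exceeds Red's by at least two. If $g(\beta)=\beta$, the difference is
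\[
\sum_{e\text{ of Blue}}\beta_e-\sum_{e\text{ of Red}}(4-\beta_e)=2m-4\left(\frac m2-1\right)=4.
\]
In either case Blue wins.

Thus Blue wins from the empty board exactly when the formula is false. Since \PSPACE{} is closed under complement, the proof is complete.
\end{proof}

For fixed $r$ and a formula of size $\sigma$, the draft has size $\mathrm{O}(\sigma)$ and the board has $\mathrm{O}(\sigma^4)$ vertices.

\section{Conclusion and Future Work}

Every game in the planar hardness result of \cite{BHHH} remains \PSPACE-complete when no vertex is coloured in advance. Our proofs use the fact that the largest forbidden distance belongs to only one of $D$ and $S$. This is what lets a single move reserve many vertices for one player.

\begin{openProblem}
For which other finite sets $D$ and $S$ is \gDistance{D}{S} \PSPACE-hard on uncoloured planar graphs? In particular, is this so when $D=S=\{1,\dots,r\}$ and $r\ge2$?
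\end{openProblem}

Our \ruleset{Col} boards have bounded degree, while the lollipops and brooms require vertices of large degree.

\begin{openProblem}
Is \ruleset{Snort} \PSPACE-hard on uncoloured planar graphs of bounded degree? Can the degree bound for \ruleset{Col} on uncoloured planar graphs be lowered from five to three?
\end{openProblem}

\end{document}
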